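# Multi-block ADMM with repeated cyclic sweeps: an order-optimal lower bound for every stopping rule in the QP case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cipolla and Gondzio showed that, on a strongly convex equality constrained quadratic program, the inexact Augmented Lagrangian Method converges with a bounded number of Gauss-Seidel or SOR sweeps per multiplier update. We determine how large this bound must be in the worst case when the blocks are swept in a fixed order. Let $n\ge3$ be the number of blocks and $\kappa$ the condition number of the block-diagonally scaled augmented Hessian. Up to factors depending only on the relaxation parameter, the answer is $1+(\kappa-1)^2\ln^2(2n/\kappa)$ for $\kappa\le n$, and $n\kappa$ for $\kappa>n$. The lower bound holds on a single problem, with a non-separable objective, from almost every starting point. It holds simultaneously for all fixed block orders and all rules for choosing the number of sweeps, including adaptive and randomized ones. For a constant number of sweeps it also holds with a separable objective. The lower bound does not concern sweeps which are reshuffled every time: on our problem, a number of these independent of $n$ suffices.

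**Keywords:** Alternating Direction Method of Multipliers, inexact Augmented Lagrangian Method, Successive Over-Relaxation, lower bounds

**MSC2010 Subject Classification:** 90C25, 65K05, 65F10

## 1 Introduction

Our subject is the quadratic program (QP)

$$\min_{x\in\mathbb R^d}\ \tfrac12x^THx+g^Tx\qquad\text{s.t.}\quad Ax=b.\tag{1}$$

Here $H$ is Symmetric Positive Definite (SPD), $A\in\mathbb R^{m\times d}$ has full row rank, and the variables are split into $n$ blocks. Given $\beta>0$, put $H_\beta:=H+\beta A^TA$. We study the inexact Augmented Lagrangian Method (iALM) with block Successive Over-Relaxation (SOR) as its inner solver:

$$\begin{cases}x^{k+1}=\text{the result of }j_k\text{ SOR sweeps, started at }x^k,\text{ on }H_\beta x=A^T\mu^k+\beta A^Tb-g,\\ \mu^{k+1}=\mu^k-\gamma_k\beta(Ax^{k+1}-b).\end{cases}\tag{2}$$

The relaxation parameter $\omega\in(0,2)$ is fixed, the $j_k\ge0$ are integers, and the standard dual step is $\gamma_k=1$. Unless stated otherwise, all sweeps visit the blocks in the same order.

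For $\omega=j_k=\gamma_k=1$, (2) is the direct $n$-block Alternating Direction Method of Multipliers (ADMM), which can diverge when $n\ge3$ [3]. Known remedies include a sufficiently small dual step [7] and random block orders, which give convergence in expectation [4, 10, 13]. Cipolla and Gondzio [5] proposed performing more sweeps. They stop the inner solver when its residual falls below a geometric tolerance, and prove that the resulting $j_k$ are bounded by a constant $\bar j$. This is [5, Th. 9], stated for shuffled sweeps; the fixed-order version is discussed in [5, Secs. 5.2.3 and 6]. Ten sweeps repair their version of the example of [3]. Sufficient numbers of inner iterations also appear in [8] for distributed problems, and a sufficient inner accuracy for the inexact Uzawa method is given in [2].

The constant $\bar j$ comes from the convergence rate of SOR. For a fixed order, that rate deteriorates with the condition number and with the number of blocks, as the examples of Oswald [11] and of Sun and Ye [14] show. But a slow inner solver does not by itself force many inner iterations: two-block ADMM needs one sweep however ill-conditioned the problem is. One could therefore hope that a better analysis, or a better stopping rule, gives a much smaller $\bar j$.

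We show that, for a fixed order and $n\ge3$, this is impossible in the worst case. The natural parameters are the following.

**Definition 1.** Let $D$ be the block diagonal of $H_\beta$. For $n\ge3$, $\kappa>1$ and $\sigma\in(0,1)$, the class $\mathcal P(n,\kappa,\sigma)$ consists of the problems (1), with $n$ blocks of any sizes and with a penalty $\beta$, such that

$$k_2(D^{-1/2}H_\beta D^{-1/2})\le\kappa,\qquad \beta A^TA\preceq\sigma H_\beta ,$$

where $k_2$ is the spectral condition number. We set

$$\Psi=\Psi(n,\kappa):=\begin{cases}(\kappa-1)^2\ln^2(2n/\kappa),&\kappa\le n,\\ n\kappa,&\kappa>n.\end{cases}$$

Since $H$ is SPD, the second condition always holds for some $\sigma<1$. Our results, with constants $c,C>0$ depending only on $\omega$ and with $\gamma\in(0,1]$, are as follows.

- If $\gamma_k=\gamma$ and $j_k\ge C\gamma\sigma(1+\Psi)$, then (2) converges linearly on the whole class (Theorem 1).
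- If $c\Psi\ge1$, the class contains one problem on which, from almost every starting point, (2) fails for **every** fixed order and **all** sequences with $\gamma_k\ge\gamma$ and $j_k\le c\gamma\sigma\Psi$ (Theorem 3).

The least possible value of $\bar j$ on the class is thus of order $1+\gamma\sigma\Psi$.

The second statement is the main contribution. The counterexample of [3] is a single iteration matrix with spectral radius above one. A stopping rule instead produces a product of different matrices, selected by looking at the iterates, and products of unstable matrices can tend to zero. The difficulty is concrete here: a slow SOR mode rotates a little at each sweep, and a rule can neutralise it by stopping after a full turn. We know of no earlier lower bound for (2) which covers arbitrary stopping rules.

Our proof does not follow a growing mode. We show that, whatever the rule does, a fixed proportion of the directions contracts too fast for the determinant of the product, so that some other direction must expand. Indefinite quadratic forms as a tool for instability go back to Chetaev. The role of dominated splittings and determinants in bounding all matrix products from below is made clear by Bochi and Morris [1]. The work here consists in building a QP to which these ideas apply for the full range of $j_k$.

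## 2 The error recursion of the iALM

Let $(\bar x,\bar\mu)$ be the primal-dual solution of (1), and let $\mathbf e^k:=(x^k-\bar x,\mu^k-\bar\mu)$. Number the blocks in the order of the sweep and write $H_\beta=D-L-L^T$, with $L$ strictly block lower triangular. One sweep multiplies the error of the inner system by

$$T:=I-M^{-1}H_\beta,\qquad M:=\omega^{-1}D-L .$$

We use throughout the notation

$$\nu:=\frac2\omega-1>0,\quad S:=\beta H_\beta^{-1}A^TA,\quad y^k:=x^k-\bar x,\quad z^k:=-H_\beta^{-1}A^T(\mu^k-\bar\mu).$$

The exact solution of the $k$-th inner system is $\bar x-z^k$. Hence (2) is equivalent to

$$y^{k+1}=T^{j_k}(y^k+z^k)-z^k,\qquad z^{k+1}=z^k+\gamma_kSy^{k+1}.\tag{3}$$

The matrix $S$ is self-adjoint in the $H_\beta$ inner product and has spectrum in $[0,\sigma]$. The map $\mu^k-\bar\mu\mapsto z^k$ is a linear bijection onto the range of $S$.

The next lemma is a condition of the type used for the inexact Uzawa method [2].

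**Lemma 1.** *Let $\gamma_k=\gamma\in(0,1]$ and $\varrho:=1+2\gamma\sigma$. If $\|T^{j_k}\|_{H_\beta}\le\varrho^{-2}$ for all $k$, then $\mathbf e^k\to0$ linearly.*

*The conclusion holds in mean square, and $\mathbf e^k\to0$ almost surely, if the $T^{j_k}$ are replaced by independent random matrices $E_k$ such that $\mathbb E\|E_kw\|_{H_\beta}^2\le\varrho^{-4}\|w\|_{H_\beta}^2$ for all $w$.*

*Proof.* Put $w:=y+z$ and $v:=T^{j_k}w$, and mark the next iterate by $+$. Then (3) reads

$$z^+=(I-\gamma S)z+\gamma Sv,\qquad w^+=(I+\gamma S)v-\gamma Sz .$$

Expand in an $H_\beta$-orthonormal eigenbasis of $\gamma S$. In a component with eigenvalue $\lambda\in[0,\gamma\sigma]$, the Cauchy-Schwarz inequality gives

$$|z^+|^2\le(1-\lambda)|z|^2+\lambda|v|^2,\qquad |w^+|^2\le\varrho\big((1+\lambda)|v|^2+\lambda|z|^2\big).$$

Therefore

$$|z^+|^2+\varrho^{-2}|w^+|^2\le\big(1-\lambda(1-\varrho^{-1})\big)|z|^2+\varrho|v|^2 .$$

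The vector $z$ has no component with $\lambda=0$, and $\varrho\|v\|_{H_\beta}^2\le\varrho^{-3}\|w\|_{H_\beta}^2$. Summing over the components, we see that $\|z\|_{H_\beta}^2+\varrho^{-2}\|w\|_{H_\beta}^2$ contracts by a fixed factor smaller than one.

In the random case the same holds for its expectation. Then $\sum_k\mathbb E\|\mathbf e^k\|^2<\infty$, which gives almost sure convergence. ∎

## 3 A sufficient number of sweeps

We now bound the contraction factor of one sweep. The argument is that of Oswald [11] (see also [12, Th. 1]), with a separate estimate for the short-range couplings.

**Lemma 2.** *There is $C_1=C_1(\omega)$ such that, on $\mathcal P(n,\kappa,\sigma)$,*

$$\|T\|_{H_\beta}^2\le1-\frac1{C_1(1+\Psi)}.$$

*Proof.* After scaling we may assume $D=I$. Let $a:=\lambda_{\min}(H_\beta)$, so that $1/\kappa\le a\le1$. From $M+M^T=H_\beta+\nu I$ we obtain

$$\|w\|_{H_\beta}^2-\|Tw\|_{H_\beta}^2=\nu\|M^{-1}H_\beta w\|^2\ge\frac{\nu a}{\|M\|^2}\|w\|_{H_\beta}^2 .$$

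Since $1/a\le\kappa=O(1+\Psi)$, it is enough to show that $\|L\|^2/a=O(\Psi)$.

For $1\le i\le\lceil\log_2n\rceil$, cut the blocks into consecutive groups of $2^i$, the last group being possibly incomplete. Let $L_i$ retain the entries of $L$ which couple the first $2^{i-1}$ blocks of a group with the rest of that group. Then $L=\sum_iL_i$.

The matrix $H_\beta-aI$ is positive semidefinite and has norm at most $(\kappa-1)a$. Its diagonal blocks have norm $1-a\le(\kappa-1)/\kappa$. Its restriction to one group therefore has norm at most $(\kappa-1)\min\{2^i/\kappa,a\}$, and the same bound holds for $\|L_i\|$. Consequently,

$$\frac{\|L\|}{\sqrt a}\le(\kappa-1)\sum_{i=1}^{\lceil\log_2n\rceil}\min\Big\{\sqrt{2^i/\kappa},\,1\Big\}.$$

The sum is at most $6\log_2(2n/\kappa)$ if $\kappa\le n$, and at most $5\sqrt{n/\kappa}$ if $\kappa>n$. ∎

**Theorem 1.** *There is $C=C(\omega)$ with the following property. For every problem in $\mathcal P(n,\kappa,\sigma)$, every fixed block order and every $\gamma\in(0,1]$, the method (2) converges linearly whenever $\gamma_k=\gamma$ and $j_k\ge C\gamma\sigma(1+\Psi)$ for all $k$.*

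*Proof.* With $C=8C_1$, Lemma 2 gives $\|T^{j_k}\|_{H_\beta}\le e^{-4\gamma\sigma}\le(1+2\gamma\sigma)^{-2}$. Apply Lemma 1. ∎

## 4 A recursion which no stopping rule can stabilise

In this section we replace $T$ by a complex diagonal matrix and $S$ by a multiple of a projector. Sections 5 and 6 will realise this model inside a problem of the form (1).

Let $\alpha>0$, $0<\theta\le1/2$ and $0<\tau\le\min\{1,\alpha\theta\}$. Put $q:=\lceil4/\tau\rceil$ and $p:=64q$, and let

$$\Lambda:=\operatorname{diag}\big(e^{-\tau_l+\mathrm i\theta_l}\big)_{l=1}^p,\qquad\theta_l:=\theta(1+l/p),\qquad0\le\tau_l\le\tau.\tag{4}$$

After $j$ sweeps some of these modes may have completed a whole number of turns. We first choose a subspace, of dimension proportional to $p$, in which no vector is concentrated on such modes.

**Lemma 3.** *There is a subspace $\mathcal R\subset\mathbb C^p$ of dimension $q$ such that, for every integer $j$ with $1/\theta<j\le1/\tau$,*

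$$\operatorname{Re}z^*(I-\Lambda^j)z\ge\tfrac1{50}\|z\|^2\qquad\text{for all }z\in\mathcal R .$$

*Proof.* *Part 1: the set $J_j:=\{l:\cos(j\theta_l)\le1/2\}$ has at least $p/4$ elements.*

Put $\phi:=j\theta>1$. We claim that the set $\{t\in[\phi,2\phi]:\cos t\le1/2\}$ has measure at least $\phi/3$. If $\phi\le\pi$, it contains $[\pi\phi/3,5\phi/3]$. If $\phi>\pi$, then $[\phi,2\phi]$ is covered by $\lceil\phi/2\pi\rceil\le\phi/\pi$ periods, and in each of them $\cos t>1/2$ on a set of measure $2\pi/3$. This proves the claim.

The set is a union of at most $\phi/2\pi+2\le3/\tau$ intervals, and the points $j\theta_l$ have spacing $\phi/p$. Hence $|J_j|\ge p/3-3/\tau\ge p/4=16q$.

*Part 2: choice of the subspace.*

We use [6, Th. II.13]: for an $N\times q$ matrix with independent standard real Gaussian entries and $N\ge q$, each of the singular value bounds

$$s_{\min}\ge\sqrt N-\sqrt q-t,\qquad s_{\max}\le\sqrt N+\sqrt q+t$$

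fails with probability at most $e^{-t^2/2}$.

Apply this with $t=\sqrt q$ to a $p\times q$ Gaussian matrix $G$ and to its row submatrices $G_{J_j}$. Since $(1+1/\tau)e^{-q/2}<1$, some $G$ satisfies $\|G\|\le10\sqrt q$ and $s_{\min}(G_{J_j})\ge2\sqrt q$ for all the $j$ concerned. We may also assume that it has full rank.

Let $\mathcal R:=G\mathbb C^q$. Every $z\in\mathcal R$ satisfies $\sum_{l\in J_j}|z_l|^2\ge\|z\|^2/25$. Finally, $\operatorname{Re}(1-\Lambda_{ll}^j)$ is nonnegative for all $l$ and is at least $1/2$ for $l\in J_j$. ∎

Let $P$ be the orthogonal projector onto $\mathcal R$. For an integer $j\ge0$ and a real $s'$, define the linear map $F_{j,s'}:(y,z)\mapsto(y^+,z^+)$ on $\mathbb C^p\times\mathcal R$ by

$$y^+=\Lambda^j(y+z)-z,\qquad z^+=z+s'Py^+ .\tag{5}$$

Fix $s\in(0,1]$ and set

$$\epsilon:=10\tau/\theta\le10\alpha,\qquad\Gamma:=26004+10(2+\alpha)^2,\qquad c_0:=\Gamma^{-2}(2+10\alpha)^{-2}.$$

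The key estimate concerns the indefinite Hermitian form

$$Q(y,z):=\|y\|^2-s\|Py\|^2+2\operatorname{Re}(z^*y)+\epsilon\operatorname{Im}(z^*y).$$

**Lemma 4.** *If $s'\ge s$ and $j\tau\le c_0s$, then $Q(y^+,z^+)\ge(1-\Gamma j\tau)\,Q(y,z)$ for all $(y,z)\in\mathbb C^p\times\mathcal R$.*

*Proof.* Write $E:=\Lambda^j$, $\delta:=j\tau$, $w:=y+z$, $Q:=Q(y,z)$ and $Q^+:=Q(y^+,z^+)$. The hypothesis implies $\Gamma\delta\le s/2\le1/2$.

*Part 1: an estimate valid for every $j$.*

We have $(z^+)^*y^+=z^*y^++s'\|Py^+\|^2$. Moreover,

$$\|y^+\|^2+2\operatorname{Re}z^*y^+=\|Ew\|^2-\|z\|^2,\qquad\|y\|^2+2\operatorname{Re}z^*y=\|w\|^2-\|z\|^2 .$$

Therefore

$$Q^+-Q=(2s'-s)\|Py^+\|^2+s\|Py\|^2-\big(\|w\|^2-\|Ew\|^2\big)+\epsilon\operatorname{Im}z^*(y^+-y).$$

Here $2s'-s\ge s\ge\Gamma\delta$, and

$$\|w\|^2-\|Ew\|^2\le2\delta\|w\|^2\le4\delta(\|y\|^2+\|z\|^2).$$

Since $z^*y=z^*Py$, we also have

$$\begin{aligned}\Gamma\delta\,Q+s\|Py\|^2&\ge\Gamma\delta\|y\|^2+\tfrac s2\|Py\|^2-\Gamma\delta(2+\epsilon)\|z\|\|Py\|\\&\ge\Gamma\delta\|y\|^2-\frac{\Gamma^2\delta^2(2+\epsilon)^2}{2s}\|z\|^2\ \ge\ \Gamma\delta\|y\|^2-\delta\|z\|^2 .\end{aligned}$$

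Adding these estimates gives

$$Q^+-(1-\Gamma\delta)Q\ge(\Gamma-4)\delta\big(\|y\|^2+\|Py^+\|^2\big)-5\delta\|z\|^2+\epsilon\operatorname{Im}z^*(y^+-y).\tag{6}$$

It remains to show that the right-hand side is nonnegative.

*Part 2: the case $j\theta\le1$.*

All modes have turned in the same direction. By the concavity of the sine on $[0,2]$, we have $\sin(j\theta_l)\ge j\theta\min\{\sin1,\sin2\}$. Since $e^{-\delta}\ge0.9$, this yields

$$\operatorname{Im}E_{ll}\ge\tfrac34j\theta\qquad\text{for all }l.\tag{7}$$

Furthermore, $\|E-I\|\le(2+\alpha)j\theta$, $\ y^+-y=(E-I)(y+z)$ and $\epsilon j\theta=10\delta$. Thus

$$\epsilon\operatorname{Im}z^*(y^+-y)\ge10\delta\Big(\tfrac34\|z\|^2-(2+\alpha)\|z\|\|y\|\Big)\ge5\delta\|z\|^2-10(2+\alpha)^2\delta\|y\|^2 .$$

By the choice of $\Gamma$, the right-hand side of (6) is nonnegative.

*Part 3: the case $j\theta>1$.*

Put $Y:=\|y\|+\|Py^+\|$. By (5), $(I-E)z=Ey-y^+$. Since $j\le1/\tau$, Lemma 3 gives

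$$\tfrac1{50}\|z\|^2\le\operatorname{Re}z^*(Ey-y^+)\le\|z\|\,Y,$$

that is, $\|z\|\le50Y$. In this case $\epsilon\le10\delta$, and so

$$5\delta\|z\|^2+\epsilon|z^*(y^+-y)|\le13000\,\delta Y^2\le26000\,\delta\big(\|y\|^2+\|Py^+\|^2\big).$$

Again the right-hand side of (6) is nonnegative. ∎

Lemma 4 allows a positive value of $Q$ to decrease, so it does not give growth directly. We apply it to the negative values and then compare with the determinant.

**Theorem 2.** *Let $\Phi:=F_{j_{k-1},s_{k-1}}\cdots F_{j_0,s_0}$, where $s_i\ge s$ and $j_i\tau\le c_0s$ for every $i$. With $N:=j_0+\dots+j_{k-1}$,*

$$\|\Phi\|\ge(2+10\alpha)^{-1/2}e^{\tau N}.$$

*Proof.* *Part 1: the determinant.*

The map (5) is the composition of the two block triangular maps $(y,z)\mapsto(y^+,z)\mapsto(y^+,z^+)$. Hence $\det F_{j,s'}=\det\Lambda^j$. In particular, $\Phi$ is invertible and $|\det\Phi|\ge e^{-p\tau N}$.

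*Part 2: $q$ small singular values.*

By Lemma 4, $Q(\Phi v)\ge\Theta\,Q(v)$ for all $v$, where

$$0<\Theta:=\prod_i(1-\Gamma j_i\tau)\le e^{-\Gamma\tau N}.$$

On the $q$-dimensional space $\mathcal N:=\{(-z,z):z\in\mathcal R\}$ we have $Q(v)\le-\frac12\|v\|^2$. On the whole space we have $Q(v)\ge-(1+5\alpha)\|v\|^2$. For $v\in\Phi^{-1}\mathcal N$ it follows that

$$\tfrac12\|\Phi v\|^2\le-Q(\Phi v)\le-\Theta\,Q(v)\le(1+5\alpha)\,\Theta\,\|v\|^2 .$$

By the min-max principle, at least $q$ of the $p+q$ singular values of $\Phi$ are at most $C_2e^{-\Gamma\tau N/2}$, where $C_2:=(2+10\alpha)^{1/2}$.

*Part 3: conclusion.*

The two parts give

$$e^{-p\tau N}\le|\det\Phi|\le\|\Phi\|^p\big(C_2e^{-\Gamma\tau N/2}\big)^q .$$

Since $p=64q$ and $\Gamma\ge256$, we obtain $\|\Phi\|\ge C_2^{-1/64}e^{(\Gamma/128-1)\tau N}\ge C_2^{-1}e^{\tau N}$. ∎

## 5 SOR matrices with prescribed rotation

To use Theorem 2 we need more than one slowly convergent example, such as those in [11, 14]. We need slow eigenvalues with *every* argument in an interval $[\theta,2\theta]$. The following lemma provides them by means of circulants, in the spirit of the Toeplitz examples of [11].

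**Lemma 5.** *There are constants $\Psi_0$ and $C_3$, depending only on $\omega$, with the following property. If $n\ge3$ and $\Psi(n,\kappa)\ge\Psi_0$, then there are $a>0$ and*

$$0<\theta\le\tfrac12,\qquad0<\tau\le\min\{1,\ 16\nu\theta,\ C_3/\Psi\}$$

*such that, for every $\theta'\in[\theta,2\theta]$, there is a Hermitian $B\in\mathbb C^{n\times n}$ with unit diagonal and spectrum in $[a,\kappa a]$ whose point SOR matrix has an eigenvalue $e^{-\tau'+\mathrm i\theta'}$ with $0\le\tau'\le\tau$.*

*Proof.* *Part 1: the parameters.*

Put $r:=\max\{1,\lfloor n/(3\kappa)\rfloor\}\le n/3$ and $h_r:=\sum_{l=1}^r1/l$. Define

$$\theta:=\frac{20}{(\kappa-1)h_r},\qquad\tau:=4\nu\theta^2+\frac{40\nu\theta r}{nh_r}=2\nu\theta^2\Big(2+\frac{(\kappa-1)r}n\Big).$$

If $\kappa\le n$, then $(\kappa-1)r\le n$ and $h_r\ge\max\{1,\ln(n/3\kappa)\}\ge\frac13\ln(2n/\kappa)$. If $\kappa>n$, then $r=1$ and $\theta\le30/\kappa$. In both cases,

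$$\theta^2\le3600/\Psi,\qquad\tau\le21600\,\nu/\Psi .$$

Take $C_3:=21600\nu$, and take $\Psi_0$ so large that $\theta\le1/2$, $\tau\le1$ and $\nu\tau\le1/2$. Then also $\tau/\theta\le2\nu+40\nu/3\le16\nu$.

*Part 2: the matrices.*

For $0\le t\le\kappa-1$, let $a_t:=(1+tr/n)^{-1}$. Set $\lambda_l:=(1+t)a_t$ for $1\le l\le r$, and $\lambda_l:=a_t$ for the other $l\in\{0,\dots,n-1\}$. Let $B_t$ be the Hermitian circulant

$$(B_t)_{ik}:=b_{i-k},\qquad b_i:=\frac1n\sum_{l=0}^{n-1}\lambda_le^{2\pi\mathrm i\,li/n}.$$

Its eigenvalues are the $\lambda_l$, and $b_0=1$. As $t$ grows, $a_t$ decreases and $(1+t)a_t$ increases. All the spectra therefore lie in $[a,\kappa a]$, with $a:=a_{\kappa-1}$.

*Part 3: the eigenvalue equation.*

A nonzero $v$ is an eigenvector of the SOR matrix of $B_t$, with eigenvalue $e^u$, if

$$\Big(\frac{e^u-1}\omega+1\Big)v_i+e^u\sum_{k<i}b_{i-k}v_k+\sum_{k>i}b_{i-k}v_k=0,\qquad1\le i\le n .$$

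Take $v_k:=e^{uk/n}$, with $e^u\ne1$, and divide the $i$-th equation by $e^uv_i$. Since $b$ is $n$-periodic, all the equations reduce to

$$(1-e^{-u})\Big(\frac1\omega-1\Big)+\sum_{k=0}^{n-1}b_ke^{-uk/n}=0 .$$

Summing geometric series, we find

$$\sum_{k=0}^{n-1}b_ke^{-uk/n}=\frac{1-e^{-u}}{2n}\sum_{l=0}^{n-1}\lambda_l\big(1+c_l(u)\big),\qquad c_l(u):=\coth\frac{u-2\pi\mathrm il}{2n}.$$

For $t=0$ the left-hand side equals $1$, which shows that $\frac1n\sum_{l=0}^{n-1}c_l(u)=\coth(u/2)$. For general $t$ the eigenvalue equation becomes $\nu+\frac1n\sum_l\lambda_lc_l(u)=0$. After division by $a_t$, this is

$$f_0(u)=t\,f_1(u),\qquad f_0(u):=-\coth\frac u2-\nu,\qquad f_1(u):=\frac{\nu r}n+\frac1n\sum_{l=1}^rc_l(u).\tag{8}$$

*Part 4: solution of (8).*

Fix $\theta'\in[\theta,2\theta]$ and let $u=-\tau'+\mathrm i\theta'$, with $\tau'\in[0,\tau]$. With $\varphi_l:=(2\pi l-\theta')/n$,

$$f_0=\frac{\sinh\tau'+\mathrm i\sin\theta'}{\cosh\tau'-\cos\theta'}-\nu,\qquad c_l=\frac{-\sinh(\tau'/n)+\mathrm i\sin\varphi_l}{\cosh(\tau'/n)-\cos\varphi_l}.$$

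For $1\le l\le r$ we have $5/n\le\varphi_l\le2\pi/3$. Hence $\sin\varphi_l\ge0.4\,\varphi_l$, and the last denominator is at most $n^{-2}+\varphi_l^2/2\le0.54\,\varphi_l^2$. So $\operatorname{Im}c_l\ge n/(10l)$, and we obtain

$$\operatorname{Im}f_1\ge\frac{h_r}{10},\qquad\operatorname{Re}f_1\le\frac{\nu r}n,\qquad0<\operatorname{Im}f_0\le\cot\frac{\theta'}2\le\frac2\theta .$$

At $\tau'=0$ we have $\operatorname{Re}f_0<0<\operatorname{Re}f_1$. At $\tau'=\tau$ we use $\cosh\tau-\cos\theta'\le\tau^2+2\theta^2$ and $\nu\tau\le1/2$ to get

$$\frac{\operatorname{Re}f_0}{\operatorname{Im}f_0}=\frac{\sinh\tau-\nu(\cosh\tau-\cos\theta')}{\sin\theta'}\ge\frac{\tau/2-2\nu\theta^2}{2\theta}=\frac{10\nu r}{nh_r}\ge\frac{\operatorname{Re}f_1}{\operatorname{Im}f_1}.$$

By continuity, the two ratios agree for some $\tau'\in[0,\tau]$. For this $\tau'$, equation (8) holds with

$$0<t=\frac{\operatorname{Im}f_0}{\operatorname{Im}f_1}\le\frac{20}{\theta h_r}=\kappa-1 .$$

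The matrix $B=B_t$ has all the required properties. ∎

## 6 The lower bound and its consequences for ADMM

We can now assemble the problem announced in the Introduction.

**Theorem 3.** *For every $\omega\in(0,2)$ there is $c=c(\omega)>0$ with the following property. Let $n\ge3$, $\kappa>1$, $\sigma\in(0,1)$ and $\beta>0$, and assume $c\Psi(n,\kappa)\ge1$. Then there are a problem in $\mathcal P(n,\kappa,\sigma)$ with penalty $\beta$, a number $\tau>0$, and an open set of starting points of full measure, for which the following holds.*

*Take any starting point in this set, any fixed block order, any $\gamma\in(0,1]$, and any sequences such that*

$$\gamma_k\ge\gamma\quad\text{and}\quad j_k\le c\,\gamma\sigma\,\Psi(n,\kappa)\qquad\text{for all sufficiently large }k .$$

*Then the iterates of (2) satisfy*

$$\liminf_{k\to\infty}\ e^{-\tau(j_0+\dots+j_{k-1})}\,\|\mathbf e^k\|>0 .$$

*In particular, they do not converge to the solution. On the same problem, the exact Augmented Lagrangian Method has convergence factor $1-\sigma$.*

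*Proof.* Put $\alpha:=16\nu$ and $c:=\min\{c_0/C_3,1/\Psi_0\}$. Then $\Psi\ge\Psi_0$, so Lemma 5 supplies $\theta$ and $\tau$. Define $p$, $q$ and the $\theta_l$ as in Section 4.

*Part 1: a complex problem for the natural order.*

For each $l$, let $B^{(l)}$ be the matrix given by Lemma 5 for $\theta'=\theta_l$, and set

$$K:=B^{(1)}\oplus\dots\oplus B^{(p)} .$$

Let block $i$ consist of the $i$-th coordinate of every summand. Then $K$ has $n$ blocks, its diagonal blocks are identities, and $k_2(K)\le\kappa$. Its block SOR matrix $T$ is the direct sum of the point SOR matrices of the $B^{(l)}$.

The eigenvectors from Lemma 5 lie in different summands. After normalisation, they form a matrix $V\in\mathbb C^{np\times p}$ with

$$V^*KV=I,\qquad TV=V\Lambda,$$

where $\Lambda$ has the form (4). Let the columns of $Z\in\mathbb C^{p\times q}$ be an orthonormal basis of the space $\mathcal R$ of Lemma 3, so that $P=ZZ^*$. Define

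$$A:=\sqrt{\sigma/\beta}\;Z^*V^*K,\qquad H:=K-\beta A^*A,$$

and choose $g$ and $b$ arbitrarily.

We have $\beta AK^{-1}A^*=\sigma I$. Hence $A$ has full row rank, $\beta A^*A\preceq\sigma K$, $H\succeq(1-\sigma)K\succ0$ and $H_\beta=K$. The exact method multiplies the dual error by $I-\beta AK^{-1}A^*=(1-\sigma)I$.

Moreover, $SV=\sigma VP$, and the range of $S$ is $V\mathcal R$. Thus (3) leaves the space

$$\{(Vy,Vz):y\in\mathbb C^p,\ z\in\mathcal R\}$$

invariant and acts on it as $F_{j_k,\gamma_k\sigma}$.

*Part 2: a real problem.*

Identify $\mathbb C$ with $\mathbb R^2$, keeping the real and imaginary parts of a coordinate in the same block. Hermitian matrices become symmetric matrices with the same eigenvalues, and adjoints become transposes. We obtain a real problem in $\mathcal P(n,\kappa,\sigma)$, which we call the base problem. Let $G_k$ be its matrix $\mathbf e^0\mapsto\mathbf e^k$ for the given sequences.

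Put $s:=\gamma\sigma$. For all large $k$ we have $\gamma_k\sigma\ge s$ and $j_k\tau\le cC_3s\le c_0s$, so Theorem 2 applies to these steps. The finitely many earlier maps (5) are invertible. By the equivalence of norms,

$$\liminf_{k\to\infty}e^{-\tau(j_0+\dots+j_{k-1})}\|G_k\|>0.\tag{9}$$

*Part 3: one set of starting points for all sequences.*

Let $d_0$ be the total number of primal and dual variables of the base problem. Take the direct sum of $d_0$ copies of it, merging the blocks with the same index. This preserves $n$, $\kappa$ and $\sigma$.

Arrange the initial errors of the copies as the columns of a matrix $X\in\mathbb R^{d_0\times d_0}$. All copies undergo the same $j_k$ and $\gamma_k$, so

$$\|\mathbf e^k\|=\|G_kX\|_F\ge s_{\min}(X)\,\|G_k\|.$$

By (9), the assertion holds for the natural order whenever $\det X\ne0$. This condition does not involve the sequences.

*Part 4: all orders.*

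For each of the $n!$ orders, take a copy of the problem of Part 3, with its blocks relabelled so that this order becomes the natural one. Form the direct sum, again merging blocks with the same index. Whichever order is used, Part 3 applies to one of the summands. The starting points for which all $n!$ matrices $X$ are nonsingular form an open set of full measure. ∎

The problem and the starting points are fixed before the sequences are chosen. Theorem 3 therefore covers every stopping rule, including rules which are randomized or which know the data and the solution.

If only one order is of interest, Part 4 can be omitted, and for fixed $\omega$ the dimension is then bounded by a polynomial in $n$ and $\kappa$. Part 4 relies on large blocks, so it does not conflict with the existence of a good order for blocks of size one [12, Th. 4(b)].

We next apply the theorem to the rule of [5] and to ADMM itself.

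**Corollary 1.** *Consider the problem and the starting points of Theorem 3.*

*(a) Let $\gamma_k=1$, and let $j_k$ be the least number of fixed-order sweeps which brings the norm of the inner residual below $\eta^k$, where $0<\eta^k\to0$. Then $j_k>c\sigma\Psi$ for infinitely many $k$.*

*(b) Let $\omega=1$. The direct $n$-block ADMM with constant dual step $\gamma\in(0,1]$ diverges exponentially, in every fixed order, if $\gamma\ge1/(c\sigma\Psi)$. It converges on all of $\mathcal P(n,\kappa,\sigma)$ if $\gamma\le1/(C\sigma(1+\Psi))$.*

*Proof.* By [5, Th. 4], the iALM converges whenever its inner residuals tend to zero. Hence (a) follows from Theorem 3. Part (b) is the case $j_k=1$ of Theorems 1 and 3. ∎

Shuffled sweeps are preferred in [5] because their rate bound does not depend on the dimension; see [9] for a recent improvement of that bound. The next corollary shows that this advantage is real for the iALM.

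**Corollary 2.** *On the problem of Theorem 3, let $\gamma_k=1$ and draw an independent uniform block order for every sweep. Any constant number $j\ge40\kappa^2/(\omega(2-\omega))$ of sweeps gives linear convergence in mean square, and almost sure convergence.*

*Proof.* We use [12, Th. 4(a)]: for a Hermitian positive definite matrix with unit diagonal, one shuffled sweep multiplies the expected squared energy norm of the error by at most

$$1-\frac{\omega(2-\omega)\lambda_{\min}}{(1+\omega\lambda_{\max})^2}.$$

For each $B^{(l)}$ this factor is at most $1-\omega(2-\omega)/(9\kappa^2)$. The bound passes to direct sums. After $j$ sweeps the factor is at most $e^{-40/9}<3^{-4}\le\varrho^{-4}$, so Lemma 1 applies. ∎

For example, take $\omega=1$, $\kappa=2$, $\sigma=1/2$ and $n$ large. Then $k_2(H)\le4$, the exact method halves the dual error at each step, and $160$ shuffled sweeps per step suffice. Yet in any fixed order, including one drawn at random at the start, every convergent stopping rule with $\gamma_k=1$ uses more than $\frac c2\ln^2n$ sweeps infinitely often.

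The matrix $H$ in Theorem 3 couples the blocks, as (1) permits. For a constant number of sweeps, the same bound holds in the separable setting of [3] and of Problem 2 in [5].

**Theorem 4.** *Let $\omega$, $c$, $n$, $\kappa$ and $\beta$ be as in Theorem 3. There is a problem with $H=hI$, $h>0$, belonging to $\mathcal P(n,\kappa,\sigma)$ for some $\sigma<1$, with the following property. For every fixed order and every integer $1\le j\le c\Psi$, the iteration matrix of (2) with $j_k=j$ and $\gamma_k=1$ has spectral radius greater than one.*

*Proof.* By the argument of Part 4 above, it suffices to treat the natural order. Take the real form of $K$ from Part 1. For $0<h<\lambda_{\min}(K)$, set

$$H:=hI,\qquad A:=\big((K-hI)/\beta\big)^{1/2}.$$

Then $H_\beta=K$, and $S=I-hK^{-1}\to I$ as $h\to0$. Only finitely many $j$ are involved, so by continuity it suffices to prove the claim for (3) with $S=I$.

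In that case, each eigenvalue $\xi=\Lambda_{ll}^j$ of $T^j$ contributes the two roots of $\zeta^2-2\xi\zeta+\xi$ to the spectrum, as in [13]. Suppose that both roots lie in the closed unit disc. The Schur-Cohn condition then gives

$$2|\xi|\,|1-\xi|\le1-|\xi|^2.\tag{10}$$

Put $\delta:=j\tau\le c_0$, so that $|\xi|\ge1-\delta\ge0.9$.

If $j\theta>1$, choose $l\in J_j$, as in the proof of Lemma 3. Then $|1-\xi|\ge1/2$, which contradicts (10).

If $j\theta\le1$, square (10) and use $|1-\xi|^2\ge(1-|\xi|)^2+(\operatorname{Im}\xi)^2$. This gives

$$4|\xi|^2(\operatorname{Im}\xi)^2\le(1-|\xi|)^3(1+3|\xi|)\le4\delta^3 .$$

By (7), $\operatorname{Im}\xi\ge3\delta/(4\alpha)$. Hence $\delta\ge0.45/\alpha^2>c_0$, again a contradiction. ∎

## 7 Conclusions

For sweeps in a fixed order, the least uniform bound on the number of inner iterations which guarantees convergence on $\mathcal P(n,\kappa,\sigma)$ is of order $1+\sigma\Psi(n,\kappa)$. With a dual step $\gamma\le1$ it is of order $1+\gamma\sigma\Psi(n,\kappa)$. A constant number of sweeps attains this order, and no stopping rule or choice of the fixed order improves it. The dependence of the constant in [5] on the conditioning and on the number of blocks is therefore a property of the fixed-order method.

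The constants $c$ and $C$ depend on $\omega$, and we have not tried to bring them close. The lower bound keeps $\omega$ and $\beta$ fixed, and for separable objectives we have proved it only for a constant number of sweeps. It makes no assertion about the Conjugate Gradient method or about the least sufficient number of reshuffled sweeps.

## References

[1] J. Bochi and I. D. Morris. Continuity properties of the lower spectral radius. *Proc. Lond. Math. Soc.* 110 (2015), 477–509.

[2] J. H. Bramble, J. E. Pasciak and A. T. Vassilev. Analysis of the inexact Uzawa algorithm for saddle point problems. *SIAM J. Numer. Anal.* 34 (1997), 1072–1092.

[3] C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.* 155 (2016), 57–79.

[4] C. Chen, M. Li, X. Liu and Y. Ye. Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: convergence analysis and insights. arXiv:1508.00193.

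[5] S. Cipolla and J. Gondzio. Random multi-block ADMM: an ALM based view for the QP case. arXiv:2012.09230.

[6] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, 317–366.

[7] M. Hong and Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. *Math. Program.* 162 (2017), 165–199.

[8] D. Jakovetić, J. M. F. Moura and J. Xavier. Linear convergence rate of a class of distributed augmented Lagrangian algorithms. arXiv:1307.2482.

[9] X. Li and R. Sun. Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654.

[10] K. Mihić, M. Zhu and Y. Ye. Managing randomization in the multi-block alternating direction method of multipliers for quadratic optimization. arXiv:1903.01786.

[11] P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing* 52 (1994), 245–255.

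[12] P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numer. Math.* 135 (2017), 1207–1220. arXiv:1510.04727.

[13] R. Sun, Z.-Q. Luo and Y. Ye. On the efficiency of random permutation for ADMM and coordinate descent. arXiv:1503.06387.

[14] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130.
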